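# Independent Means of the Dirichlet-Ferguson Measure and a Quantitative Cauchy Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when means of the same Dirichlet-Ferguson measure, whose parameter has total mass $\beta$, can be exactly independent. We prove that the squared Hellinger distances of independent non-constant means from the Cauchy family have a sum bounded by a constant depending only on $\beta$. No assumption is made beyond the existence of the means. Consequently, an infinite independent sequence of non-constant means has a law which is absolutely continuous with respect to a product of Cauchy laws. For a diffuse parameter with $\beta<1$ we show that the bound is optimal, by using random cutouts to construct independent means with all exponential moments. For a diffuse parameter with $\beta\ge1$ we construct infinite independent sequences of non-Cauchy means, but leave optimality open. If the parameter has an atom, no two non-constant means are independent.

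*Mathematics Subject Classification.* 60G57; 60E07; 62E10.

*Key words and phrases.* Cauchy Distribution; Dirichlet-Ferguson Measure; Hellinger Distance; Independence.

## 1. Introduction

Let $\sigma$ be a finite measure on a Polish space $\mathbb X$, with total mass $\beta>0$, and let $\eta$ be the Dirichlet-Ferguson measure with parameter $\sigma$, introduced in Ferguson (1973) as a nonparametric prior. We call a measurable function $h:\mathbb X\to\mathbb R$ a *kernel* if $\int\log(1+|h|)\,d\sigma<\infty$. By Feigin and Tweedie (1989), this is exactly the condition for the existence of the mean
$$I(\eta,h):=\int_{\mathb{X}}h(x)\,\eta(dx).$$

The law of a single mean was determined in Cifarelli and Regazzini (1990), and vectors of means were studied in Kerov and Tsilevich (2001) and Regazzini et al. (2002). See Lijoi and Prünster (2009) and Pitman (2018) for surveys, and Flint and Torrisi (2023) and Last and Picker (2026) for stochastic calculus with respect to $\eta$. Quantitative central limit theorems for vectors of means, as $\beta\to\infty$, are proved in Torrisi (2023). Theorem 4.1 of that paper ends with the remark that, when the limiting covariance is diagonal, the means, described there as dependent, are asymptotically independent.

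This raises the question of what it takes for means to be exactly independent at a fixed $\beta$. Wiener integrals are independent when their kernels are orthogonal, and Poisson integrals when their kernels have disjoint supports. Neither condition suffices here, because all the means share the random weights of $\eta$. One source of independence is the following classical result.

**Theorem 1.1** (Yamato (1984)). *If $h$ has a Cauchy law under $\sigma/\beta$, then $I(\eta,h)$ has the same law.*

Applied to linear combinations, it shows that kernels which are independent and Cauchy under $\sigma/\beta$ have independent means. Converses of Theorem 1.1 are given in Lijoi and Regazzini (2004) and Letac and Piccioni (2018), where the hypothesis is an identity in law. We are not aware of an earlier study of independence.

Our main result says that this mechanism is, asymptotically, the only one. Let $d_H(X,\mathcal C)$ be the Hellinger distance of $X$ from the family of Cauchy laws. If the means $I(\eta,h_j)$ are non-constant and independent, then
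$$\sum_j d_H(I(\eta,h_j),\mathcal C)^2\le K_\beta, \tag{1.1}$$
where $K_\beta$ depends only on $\beta$ (Theorem 4.1). Thus $d$ independent, identically distributed, non-constant means are within $O(d^{-1/2})$ of a Cauchy law.

The means need not be Cauchy, or even heavy-tailed. If $\sigma$ is diffuse and $\beta<1$, every sufficiently small summable sequence occurs in (1.1), up to absolute constants, for means with all exponential moments (Theorem 5.1). So the rate $d^{-1/2}$ is optimal in this case. For diffuse $\sigma$ and $\beta\ge1$ we obtain examples at distance of order $d^{-1}$ (Theorem 5.2), and we do not know the optimal rate. Finally, an atom of $\sigma$ rules out the independence of any two non-constant means (Theorem 5.3). This covers posterior means and the linear transformations of Dirichlet vectors considered in Section 5 of Torrisi (2023).

The proof of (1.1) starts from Bessel's inequality, which shows that a bounded function of the weights has almost constant regression on most of the means. As in Laha and Lukacs (1960), constant regression leads to a differential equation, and we prove that this equation is stable in the Hellinger distance. The stability argument does not cover kernels whose tails are almost constant over many scales. We exclude these separately, using the fact that the logarithm of a gamma variable has negative third cumulant. The examples for $\beta<1$ use the random cutouts of Mandelbrot (1972), see also Fitzsimmons et al. (1985).

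Sections 2 and 3 contain the background and some lemmas. The limit theorem is proved in Section 4, and Section 5 deals with existence and non-existence. Technical proofs are collected in the Appendix.

## 2. The Dirichlet-Ferguson measure

Our statements concern only laws, so by Sethuraman (1994) we may take
$$\eta=\sum_{i\ge1}p_i\varepsilon_{V_i},\qquad p_i:=T_i\prod_{l<i}(1-T_l). \tag{2.1}$$
Here $\varepsilon_x$ is the Dirac measure, the $V_i$ have law $\sigma/\beta$, the $T_i$ have law $\mathrm{Beta}(1,\beta)$, and all these variables are independent.

Given a kernel $h$, we write $X:=I(\eta,h)$. We denote by $\mu$ and $\phi$ the law and the characteristic function of $X$, and by $\alpha$ and $\widehat\alpha$ those of $h(V_1)$. By (2.1),
$$X\stackrel{\mathcal L}{=}(1-T)X+TY, \tag{2.2}$$
where $X$, $Y\sim\alpha$ and $T\sim\mathrm{Beta}(1,\beta)$ are independent. An affine change of $h$ produces the same change of $X$.

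Throughout, $\gamma$ is a $\mathrm{Gamma}(\beta,1)$ variable independent of $\eta$. For a complex kernel $k$ with $\operatorname{Re}k\ge0$, the Cifarelli-Regazzini identity reads
$$\mathbb E[e^{-\gamma I(\eta,k)}]=\mathbb E[(1+I(\eta,k))^{-\beta}]=\exp\Big(-\int\log(1+k)\,d\sigma\Big), \tag{2.3}$$
see Lijoi and Prünster (2009). For $z$ in the upper half-plane $\mathbb H$ we set
$$\Phi(z):=\mathbb E[(z-X)^{-\beta}]=\exp\Big(-\beta\int\log(z-v)\,\alpha(dv)\Big),\qquad G(z):=\int\frac{\alpha(dv)}{z-v}.$$
Then $\Phi'=-\beta G\Phi$. Moreover, for $\ell>0$,
$$\mathbb E[(z-X)^{-\ell}]=\frac{i^{-\ell}}{\Gamma(\ell)}\int_0^\infty s^{\ell-1}e^{isz}\,\overline{\phi(s)}\,ds. \tag{2.4}$$
Hence each of $\alpha,\Phi,\mu$ determines the other two. By the Cramér-Wold theorem, the law of a vector of means and the law of its vector of kernels also determine each other.

## 3. Preliminaries

We write $\langle z\rangle:=1+|z|$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $\beta$, which may change from line to line.

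### 3.1. The Hellinger distance

For random variables with densities $f_1,f_2$, we set $d_H^2:=\int(\sqrt{f_1}-\sqrt{f_2})^2\le2$. Let $\mathcal C$ be the family of the Cauchy laws, with densities $\operatorname{Im}w/(\pi|x+w|^2)$, $w\in\mathbb H$. We denote by $d_H(X,\mathcal C)$ the infimum of the distances from $X$ to these laws. It vanishes only if $X$ is Cauchy.

### 3.2. Regression on the means

For $m\ge1$ define
$$W_m:=\prod_{i=1}^m\frac{\beta+m-i}{\beta}(1-T_i)^{m-i},\qquad g_m(x):=\mathbb E[W_m\mid X=x]-1.$$
The variable $W_m$ is bounded, has mean one and does not depend on the kernel. We write $\|g_m\|$ for the norm in $L^2(\mu)$.

**Lemma 3.1.** *(i) For $z\in\mathbb H$,*
$$\int\frac{1+g_m(x)}{(z-x)^{\beta+m}}\,\mu(dx)=\Phi(z)G(z)^m, \tag{3.1}$$
$$\int\frac{g_2(x)}{(z-x)^{\beta+2}}\,\mu(dx)=\frac{\Phi(z)\,(G'(z)+G(z)^2)}{\beta+1}. \tag{3.2}$$
*(ii) If $X_1,X_2,\dots$ are pairwise independent means, with corresponding functions $g_{m,j}$, then $\sum_j\|g_{m,j}\|^2\le\operatorname{Var}(W_m)$.*

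*Proof.* Under $W_m\,d\mathbb P$, the variables $T_i$, $i\le m$, are independent with laws $\mathrm{Beta}(1,\beta+m-i)$. Hence $X=D_0X'+\sum_{i\le m}D_iY_i$, where $D$ is Dirichlet with parameters $(\beta,1,\dots,1)$, $X'\sim\mu$, $Y_i\sim\alpha$, and $D,X',Y_1,\dots,Y_m$ are independent.

For a Dirichlet vector with parameters $a_i$, and for $z_i\in\mathbb H$, identity (2.3) gives $\mathbb E[(\sum D_iz_i)^{-\sum a_i}]=\prod z_i^{-a_i}$. This proves (3.1). To get (3.2), subtract
$$\mathbb E[(z-X)^{-\beta-2}]=\frac{\Phi''}{\beta(\beta+1)}=\frac{\Phi\,(\beta G^2-G')}{\beta+1}.$$

Part (ii) is Bessel's inequality, since the $g_{m,j}(X_j)$ are the projections of $W_m-1$ on mutually orthogonal subspaces. □

### 3.3. Preliminary lemmas

For a kernel $h$ and $r>0$, let
$$Q(r):=\int\frac{v^2}{r^2+v^2}\,\alpha(dv).$$

**Definition 3.2.** Let $\Lambda\ge8$. A kernel is *$\Lambda$-flat* if, after a non-degenerate affine change,
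$$0<Q(1/\Lambda)\le1/\Lambda\qquad\text{and}\qquad Q(\Lambda)\ge(1-1/\Lambda)\,Q(1/\Lambda).$$

The following three lemmas are proved in the Appendix.

**Lemma 3.3.** *Let $h_n$ be $n$-flat kernels, for parameters $\sigma_n$ with the same total mass $\beta$. After suitable affine changes, there are positive numbers $q_n\to0$ such that*
$$\frac1{q_n}\Big(\frac{\phi_n(\gamma)}{\mathbb E[\phi_n(\gamma)]}-1\Big)\longrightarrow-\beta\,(\log\gamma-\mathbb E[\log\gamma])\qquad\text{in }L^3.$$

**Lemma 3.4.** *Let $X$ be a non-constant mean and let $a:=\beta\max_v\alpha(\{v\})<\beta$. If $0\le p<\beta-a$, then $\sup_{s>0}s^p|\phi(s)|<\infty$. Moreover, $X$ has a density.*

**Lemma 3.5.** *Let $\mathbf X$ be an integrable random vector in $\mathbb R^d$, independent of $\gamma$. If $(\gamma,\gamma\mathbf X)$ is infinitely divisible, then $\mathbf X$ has the law of a vector of means of a Dirichlet-Ferguson measure whose parameter has total mass $\beta$.*

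## 4. A Quantitative Cauchy Limit Theorem

**Theorem 4.1.** *For every $\beta>0$ there is a constant $K_\beta<\infty$ with the following property. Let $\sigma$ have total mass $\beta$, and let $X_j=I(\eta,h_j)$ be a finite or countable family of non-constant means, any three of which are independent. Then*
$$\sum_jd_H(X_j,\mathcal C)^2\le K_\beta.$$

**Corollary 4.2.** *Let $X_1,X_2,\dots$ be independent non-constant means.*

*(i) If $d$ of them have the same law, then this law is at Hellinger distance at most $\sqrt{K_\beta/d}$ from $\mathcal C$. If infinitely many have the same law, then it is Cauchy.*

*(ii) If the sequence is infinite, then its law is absolutely continuous with respect to a product of Cauchy laws. Moreover, after affine normalizations, $X_j$ converges in total variation to the standard Cauchy law.*

Part (i) is immediate. For Part (ii), choose Cauchy laws $\nu_j$ with $\sum d_H(\mu_j,\nu_j)^2<\infty$. Since $\mu_j\ll\nu_j$, the theorem of Kakutani (1948) gives $\bigotimes\mu_j\ll\bigotimes\nu_j$. The last claim holds because $d_H(\mu_j,\nu_j)\to0$.

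The theorem is a consequence of the next two propositions.

**Proposition 4.3.** *There is $\Lambda=\Lambda(\beta)\ge8$ such that three means whose kernels are all $\Lambda$-flat are never independent.*

**Proposition 4.4.** *Let $\Lambda$ be as in Proposition 4.3 and let $m:=\lceil5\beta+26\rceil$. If $X$ is a non-constant mean whose kernel is not $\Lambda$-flat, then*
$$d_H(X,\mathcal C)^2\le C\,(\|g_2\|^2+\|g_m\|^2).$$

*Proof of Theorem 4.1.* At most two of the kernels are $\Lambda$-flat, and they contribute at most $4$ to the sum. A family with at most two members is covered by the same bound. By Proposition 4.4 and Lemma 3.1(ii), the other kernels contribute at most $C(\operatorname{Var}(W_2)+\operatorname{Var}(W_m))$. □

### 4.1. Proof of Proposition 4.3

Suppose that, for every $n\ge8$, there are three independent means with $n$-flat kernels $h_1,h_2,h_3$. We omit the index $n$. Normalize the kernels as in Lemma 3.3, and let $q_1,q_2,q_3$ be the corresponding numbers.

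For $S\subset\{1,2,3\}$ and signs $\epsilon=(\epsilon_1,\epsilon_2,\epsilon_3)$, let
$$L_S(\epsilon):=\log\Big|\mathbb E\Big[\prod_{j\in S}\phi_j(\epsilon_j\gamma)\Big]\Big|.$$
By independence, (2.3) and Frullani's formula,
$$L_S(\epsilon)=\int_{\mathbb X}\int_0^\infty\Big(\cos\Big(s\sum_{j\in S}\epsilon_jh_j\Big)-1\Big)\frac{e^{-s}}s\,ds\,d\sigma.$$
Averaging over the signs turns the cosine into $\prod_{j\in S}\cos(sh_j)$. Therefore
$$\frac18\sum_\epsilon\sum_S(-1)^{|S|}L_S(\epsilon)=\int_{\mathbb X}\int_0^\infty\prod_{j=1}^3(1-\cos(sh_j))\frac{e^{-s}}s\,ds\,d\sigma\ge0. \tag{4.1}$$

Now fix $\epsilon$ and put
$$v_j:=\frac{\phi_j(\epsilon_j\gamma)}{\mathbb E[\phi_j(\epsilon_j\gamma)]}-1,\qquad a_S:=\mathbb E\Big[\prod_{j\in S}v_j\Big].$$
The denominators are non-zero by (2.3), and they cancel in the alternating sum. Since $\mathbb E[v_j]=0$, we obtain
$$\sum_S(-1)^{|S|}L_S(\epsilon)=-\log\Big|\frac{1+a_{12}+a_{13}+a_{23}+a_{123}}{(1+a_{12})(1+a_{13})(1+a_{23})}\Big|. \tag{4.2}$$

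Changing $\epsilon_j$ conjugates $v_j$, and the limit in Lemma 3.3 is real. So, for every $\epsilon$, we have $a_{ij}=O(q_iq_j)$ and
$$\frac{a_{123}}{q_1q_2q_3}\longrightarrow-\beta^3\,\mathbb E[(\log\gamma-\mathbb E[\log\gamma])^3]=2\beta^3\sum_{l\ge0}(\beta+l)^{-3}>0.$$
A product of two or three distinct $a_{ij}$ is $o(q_1q_2q_3)$. Hence the fraction in (4.2) equals $1+a_{123}+o(q_1q_2q_3)$, and (4.2) is negative for large $n$. This contradicts (4.1). □

### 4.2. Proof of Proposition 4.4

Put $\delta:=\|g_2\|$. If $\delta=0$, then (3.2) gives $(1/G)'=1$, so $\alpha$ and $\mu$ are Cauchy. Since $d_H^2\le2$, we may therefore assume that $0<\delta\le\delta_0$, where $\delta_0\le1$ is a small constant depending on $\beta$.

For $z=x+iy\in\mathbb H$ we write $\theta(z):=y/\langle z\rangle$. This is an increasing function of $y$.

*Step 1: Normalization and a priori bounds.*

Translate $h$ so that $0$ is a median of $\alpha$. The function $Q$ is positive, continuous and decreases to $0$. If $Q(0+)\le1/\Lambda$, a large multiple of $h$ would satisfy Definition 3.2. So we may rescale $h$ to have $Q(1)=1/\Lambda$.

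As $h$ is not $\Lambda$-flat, $Q(\Lambda^2r)\le(1-1/\Lambda)Q(r)$ for $r\ge1$. Hence there is $\kappa=\kappa(\beta)\in(0,1]$ such that
$$Q(\lambda r)\le2\lambda^{-\kappa}Q(r),\qquad\lambda,r\ge1. \tag{4.3}$$
It follows that
$$\int\log(1+v^2/r^2)\,\alpha(dv)=2\int_r^\infty Q(s)\frac{ds}s\le CQ(r),\qquad r\ge1. \tag{4.4}$$

Apply (2.3) to $k:=r^{-1}|h|\mathbf 1\{|h|>r\}$. Together with (4.4), this gives
$$(1-2^{-\beta})\,\mathbb P(I(\eta,k)>1)\le\int\log(1+k)\,d\sigma\le CQ(r).$$
By Jensen's inequality, the mean of $r^{-1}h\mathbf 1\{|h|\le r\}$ has second moment at most $2Q(r)$. Thus $\mathbb P(|X|>2r)\le CQ(r)$. Since $Q(r)\le9Q(3r)$, we conclude that
$$\mu(\langle x\rangle>r)\le CQ(r),\qquad r\ge1. \tag{4.5}$$

We have $|z-v|\le\langle z\rangle\langle v\rangle$ and $\alpha([-1,1])\ge1-2/\Lambda\ge3/4$. Using (4.4) for $\Phi$, and $|G|\ge|\operatorname{Im}G|$, we get
$$c\langle z\rangle^{-\beta}\le|\Phi(z)|\le y^{-\beta},\qquad\frac y{2\langle z\rangle^2}\le|G(z)|\le\frac1y. \tag{4.6}$$

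Set $w:=1/G(i)-i$, so that $|w|\le C$. If $Y,Y'$ are independent with law $\alpha$, then
$$\operatorname{Im}w=\frac{|\operatorname{Im}G(i)|-|G(i)|^2}{|G(i)|^2}\ge\frac12\,\mathbb E\Big[\frac{(Y-Y')^2}{(1+Y^2)(1+Y'^2)}\Big]\ge\frac1{16\Lambda}.$$
The last inequality holds because, given $Y$, the event $\{YY'\le0,\ |Y'|\le1\}$ has probability at least $1/4$. Consequently $|z+w|\asymp\langle z\rangle$ on $\mathbb H$. We shall compare $X$ with the Cauchy density
$$f_*(x):=\frac{\operatorname{Im}w}{\pi|x+w|^2}\asymp\langle x\rangle^{-2}.$$

*Step 2: Integrating the differential equation.*

Let $\omega(t):=\min\{t^{3/4},t^{\kappa/4}\}$ and
$$e(r):=\int|g_2(x)|\,\omega(\langle x\rangle/r)\,\mu(dx),\qquad r>0.$$
By the Cauchy-Schwarz inequality, (4.3) and (4.5), we have $e(1)\le C\delta$. Also,
$$\lambda^{-3/4}e(r)\le e(\lambda r)\le\lambda^{-\kappa/4}e(r),\qquad\lambda\ge1. \tag{4.7}$$

Since $g_2$ is centered, we may replace $(z-v)^{-\beta-2}$ by $(z-v)^{-\beta-2}-z^{-\beta-2}$ in the integral (3.2). This difference has modulus at most
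$$Cy^{-\beta-2}\min\{1,|v|/y\}\le Cy^{-\beta-2}\,\theta(z)^{-1}\,\omega(\langle v\rangle/\langle z\rangle).$$
By (3.2) and (4.6),
$$|(1/G)'(z)-1|=\frac{|G'(z)+G(z)^2|}{|G(z)|^2}\le C\theta(z)^{-\beta-5}e(\langle z\rangle).$$

We integrate this along the segments joining $i$, $i\langle z\rangle$, $x+i\langle z\rangle$ and $z$. On the first segment $\theta\ge1/2$, and $\int_0^re(s)\,ds\le4re(r)$ by (4.7). At the points $\zeta$ of the other two segments, $\langle z\rangle\le\langle\zeta\rangle\le2\langle z\rangle$ and $\theta(\zeta)\ge\theta(z)/2$. Therefore
$$|1/G(z)-z-w|\le C\theta(z)^{-\beta-5}\langle z\rangle\,e(\langle z\rangle).$$
Put $b:=\beta+6$. Multiplying by $|G(z)|\le1/y$ gives
$$|(z+w)G(z)-1|\le C\theta(z)^{-b}e(\langle z\rangle). \tag{4.8}$$

Next, consider $J(z):=\beta\int(\log(z+w)-\log(z-v))\,\alpha(dv)$. It satisfies $e^J=(z+w)^\beta\Phi$ and $J'=\beta((z+w)^{-1}-G)$, and it tends to $0$ as $y\to\infty$. By (4.7), $\int_r^\infty e(s)\,ds/s\le Ce(r)$. Integrating (4.8) along the vertical half-line above $z$, we obtain
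$$|J(z)|\le C\theta(z)^{-b}e(\langle z\rangle). \tag{4.9}$$

*Step 3: The tails.*

Let $R:=\delta^{-2}$ and $S:=\sup_{1\le r\le R}rQ(r)\ge1/\Lambda$. Fix $r\in[1,R]$. By (4.3) and (4.5), $\mu(\langle x\rangle>rt)$ is at most $CS/(rt)$ for $t\le1$, and at most $CS/(rt^\kappa)$ for $t\ge1$. The Cauchy-Schwarz inequality then gives $e(r)\le C\delta\sqrt{S/r}$.

Since $Q(r)=\operatorname{Re}(1-irG(ir))$, relation (4.8) yields
$$rQ(r)\le C+Cre(r)\le C+C\sqrt S.$$
Hence $S\le C$, and so
$$\mu(\langle x\rangle>r)\le C/r,\qquad0<r\le R. \tag{4.10}$$

We claim that
$$\int_1^Re(r)^2\,dr\le C\delta^2. \tag{4.11}$$
Write $e=e_1+e_2$, splitting the integral according to whether $\langle x\rangle\le R$ or $\langle x\rangle>R$. We have $\omega\le\omega_1\omega_2$, where $\omega_1(t):=\min\{t^{5/8},t^{3/8}\}$ and $\omega_2(t):=\min\{t^{1/8},t^{-1/8}\}$. By (4.10),
$$\int_{\langle x\rangle\le R}\omega_1(\langle x\rangle/r)^2\,\mu(dx)\le C/r.$$
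Therefore
$$\int_1^Re_1(r)^2\,dr\le C\int g_2(x)^2\int_0^\infty\omega_2(\langle x\rangle/r)^2\,\frac{dr}r\,\mu(dx)\le C\delta^2.$$
By (4.3), (4.5) and $Q(R)\le C/R$, we also have $e_2(r)^2\le C\delta^2R^{-1}(R/r)^{\kappa/2}$ for $r\le R$. Its integral over $[1,R]$ is at most $C\delta^2$, which proves (4.11).

*Step 4: Inversion.*

Let $f$ be the density of $X$, and put $f_m:=(1+g_m)f$ and $\ell:=\beta+m$. For $A\in\mathbb H$,
$$A^{-1}=(\ell-1)\,i^{\ell-1}\int_0^\infty s^{\ell-2}(A+is)^{-\ell}\,ds.$$
Take $A=x+i\varepsilon-v$ and integrate against $(f_m-f_*)(v)\,dv$. Use (3.1) and the Poisson formula $\int(z-v)^{-\ell}f_*(v)\,dv=(z+w)^{-\ell}$. Letting $\varepsilon\downarrow0$, Stieltjes inversion gives, for almost every $x$,
$$|f_m(x)-f_*(x)|\le C\int_0^\infty y^{\ell-2}\,\big|\Phi(z)G(z)^m-(z+w)^{-\ell}\big|\,dy. \tag{4.12}$$

For fixed $x$, the quantity $\theta(z)^{-b}e(\langle z\rangle)$ decreases continuously from $\infty$ to $0$ as $y$ grows. Let $z_0=x+iy_0$ be the point at which it equals $1$, and let $\theta_0:=\theta(z_0)$. By (4.7),
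$$\theta_0^{2b}\le e(\langle x\rangle)^2\le C\delta^2\langle x\rangle^{-\kappa/2}. \tag{4.13}$$
For small $\delta_0$ we have $\theta_0\le1/2$, and so $\theta_0\langle x\rangle\le y_0\le2\theta_0\langle x\rangle\le\langle x\rangle$.

Suppose first that $y\ge y_0$. By (4.8) and (4.9), the integrand in (4.12) is at most
$$C\langle z\rangle^{-2}\,\theta(z)^{\ell-2-b}\,e(\langle z\rangle)\le C\langle z\rangle^{-2}e(\langle x\rangle).$$
So this range contributes at most $\Delta_1(x):=Ce(\langle x\rangle)/\langle x\rangle$.

Suppose now that $y<y_0$. The function $\chi(y):=y|\operatorname{Im}G(z)|=\int y^2|z-v|^{-2}\alpha(dv)$ is non-decreasing. By the Cauchy-Schwarz inequality and (4.8) at $z_0$, for small $\delta_0$,
$$(y|G(z)|)^2\le\chi(y)\le\chi(y_0)\le C\theta_0\le1/2.$$
Moreover, $y\,\partial_y\log(y^\beta|\Phi(z)|)=\beta(1-\chi(y))\ge\beta/2$. With (4.6), this gives $y^\beta|\Phi(z)|\le(y/y_0)^{\beta/2}$. Our choice of $m$ ensures that $(m-2-\beta)/2\ge2b$, so (4.13) yields
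$$y^{\ell-2}|\Phi(z)||G(z)|^m\le C\theta_0^{(m-2-\beta)/2}\Big(\frac y{\langle x\rangle}\Big)^{\beta/2}|G(z)|^2\le C\delta^2\min\{y^{\beta/2},y^{-\kappa/2}\}\,|G(z)|^2.$$
Since $\int|G(x+iy)|^2dx\le\pi/y$, the integral of the right-hand side over $\mathbb H$ is at most $C\delta^2$. In addition,
$$\int_0^{y_0}y^{\ell-2}|z+w|^{-\ell}\,dy\le C\theta_0^{\ell-1}\langle x\rangle^{-1}\le C\delta^2\langle x\rangle^{-1-\kappa/2}.$$
We have thus shown that $|f_m-f_*|\le\Delta_1+\Delta_2$, where $\Delta_2\ge0$ and $\int\Delta_2\le C\delta^2$.

*Step 5: Conclusion.*

Pointwise, we have $(\sqrt f-\sqrt{f_m})^2\le g_m^2f$ and
$$(\sqrt{f_m}-\sqrt{f_*})^2\le\min\Big\{|f_m-f_*|,\frac{|f_m-f_*|^2}{f_*}\Big\}\le\frac{4\Delta_1^2}{f_*}+2\Delta_2.$$
Since $\Delta_1^2/f_*\le Ce(\langle x\rangle)^2$, relation (4.11) gives
$$\int_{\langle x\rangle\le R}(\sqrt f-\sqrt{f_*})^2\,dx\le C(\delta^2+\|g_m\|^2).$$
By (4.10), the set $\{\langle x\rangle>R\}$ has mass at most $C/R=C\delta^2$ under both $f$ and $f_*$. The claim follows. □

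## 5. Existence and non-existence of independent means

In the next two theorems $\sigma$ is diffuse, and $(t_j)$ is a finite or infinite sequence of positive numbers.

To construct the kernels, it suffices to realize each vector $(X_1,\dots,X_d)$ as a vector of means for some parameter of total mass $\beta$. Indeed, the laws of the corresponding vectors of kernels are unique by Section 2, hence consistent in $d$. Their projective limit is the image of the diffuse probability $\sigma/\beta$ under a measurable map.

### 5.1. Optimality for $\beta<1$

**Theorem 5.1.** *Let $\sigma$ be diffuse, $\beta<1$ and $\sum_jt_j\le1-\beta$. Then there are kernels $h_j$ whose means $X_j$ are independent and satisfy*
$$\log\mathbb E[e^{isX_j}]=t_j\int_0^1(\cos(sx)-1)\frac{1-x}{x^2}\,dx. \tag{5.1}$$
*The $X_j$ have all exponential moments, and there are absolute constants $c,C>0$ such that*
$$c\,t_j\le d_H(X_j,\mathcal C)^2\le C\,t_j.$$

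Taking $t_1=\dots=t_d=(1-\beta)/d$ shows that the rate in Corollary 4.2(i) is optimal for $\beta<1$. Taking infinite sequences shows that, for such $\beta$, the exponent $2$ in Theorem 4.1 cannot be lowered.

*Proof. Step 1: Construction.* Let $\mathbf X=(X_1,\dots,X_d)$ have independent coordinates satisfying (5.1). Their Lévy measures have bounded support, so they have all exponential moments. By Lemma 3.5, it suffices to show that $(\gamma,\gamma\mathbf X)$ is infinitely divisible.

Fix $\varepsilon>0$. Consider a Poisson process of intervals $[a,a+l)$, $a>0$, with intensity
$$(1-\beta)\,l^{-2}\,\mathbf 1\{l>\varepsilon\}\,da\,dl.$$
The left endpoints arrive at rate $\lambda:=(1-\beta)/\varepsilon$. Give each interval an independent mark $\zeta\in\mathbb R^d$. The mark equals each of $\pm e_j$ with probability $t_j/(2(1-\beta))$, where $e_j$ is the $j$-th basis vector, and equals $0$ otherwise.

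Let $\mathbf Z(s):=\sum_{a\le s}l\zeta$, and let $\mathcal R$ be the set of points covered by no interval. Define a finite measure on $(0,\infty)\times\mathbb R^d$ by
$$M_\varepsilon(ds,dx):=e^{-s}\,\mathbb P(s\in\mathcal R,\ \mathbf Z(s)\in dx)\,ds.$$

The half-line is an alternation of independent uncovered and covered stretches, and the uncovered ones have exponential lengths with rate $\lambda$. Let $L$ be the length of a covered stretch and $\mathbf S$ the increment of $\mathbf Z$ across it. Put $z:=1-i\tau$ and $B(z,\xi):=\mathbb E[e^{-zL+i\xi\cdot\mathbf S};L<\infty]$. Decomposing according to the number of completed covered stretches, we get
$$\int e^{i\tau s+i\xi\cdot x}\,M_\varepsilon(ds,dx)=\frac1{\lambda+z}\sum_{n\ge0}\Big(\frac{\lambda B(z,\xi)}{\lambda+z}\Big)^n.$$
So the normalized $M_\varepsilon$ is the convolution of an exponential law and a compound geometric law. It is therefore infinitely divisible.

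We now let $\varepsilon\downarrow0$. For $s\ge\varepsilon$,
$$\mathbb P(s\in\mathcal R)=\exp\Big(-(1-\beta)\int_\varepsilon^\infty\min\{l,s\}\,\frac{dl}{l^2}\Big)=(es/\varepsilon)^{\beta-1}.$$
After multiplication by $(e/\varepsilon)^{1-\beta}$, the first marginal of $M_\varepsilon$ has density $s^{\beta-1}e^{-s}$ on $[\varepsilon,\infty)$, and mass at most $e\,\varepsilon^\beta$ on $(0,\varepsilon)$.

On $\{s\in\mathcal R\}$, only the intervals contained in $[0,s]$ contribute to $\mathbf Z(s)$, and they are independent of that event. So, conditionally on it, the coordinates of $\mathbf Z(s)$ are independent and compound Poisson, with Lévy densities
$$\frac{t_j}2\,\frac{(s-|x|)_+}{x^2}\,\mathbf 1\{|x|>\varepsilon\}.$$
Without the indicator, this is the Lévy density of $sX_j$. Hence the normalized $M_\varepsilon$ converges weakly to the law of $(\gamma,\gamma\mathbf X)$, which is therefore infinitely divisible.

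*Step 2: Distance from $\mathcal C$.* Write $t:=t_j$. If $t\le1/2$, apply Step 1 and Theorem 4.1 with total mass $1/2$ and $\lfloor1/(2t)\rfloor$ copies of $X_j$. This gives the upper bound, which is trivial for $t>1/2$.

For the lower bound, let $N$ be any Cauchy variable. Let $X^*$ and $N^*$ be the differences of two independent copies of $X_j$ and of $N$, respectively. Then $H:=d_H(X^*,N^*)\le\sqrt2\,d_H(X_j,N)$.

By Chebyshev's inequality, $\mathbb P(|X^*|>r)\le t/r^2$. The event that $X^*$ has exactly one jump of modulus above $1/2$, together with the symmetry of the remaining part, gives $\mathbb P(|X^*|>1/2)\ge c_0t$ for an absolute constant $c_0>0$. On the other hand, $r\,\mathbb P(|N^*|>r)$ increases with $r$.

The square roots of the probabilities of any set under $X^*$ and $N^*$ differ by at most $H$. Hence, for $r\ge1$,
$$\frac{\sqrt t}r+H\ge\sqrt{\mathbb P(|N^*|>r)}\ge\frac{\sqrt{c_0t}-H}{\sqrt{2r}}.$$
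Choosing $r$ to be a large absolute constant gives $H\ge c\sqrt t$. □

### 5.2. Arbitrary total mass

**Theorem 5.2.** *For every $\beta>0$ there is $c_\beta\in(0,1/2]$ with the following property. If $\sigma$ is diffuse and $\sum_jt_j\le c_\beta$, then there are independent means $X_j$ with*
$$\mathbb E[e^{isX_j}]=e^{-|s|}(1+t_js^2)\qquad\text{and}\qquad t_j/50\le d_H(X_j,\mathcal C)\le2t_j.$$

The proof is given in the Appendix.

### 5.3. Parameters with atoms and linear transformations of Dirichlet vectors

**Theorem 5.3.** *If $I(\eta,h_1)$ and $I(\eta,h_2)$ are non-constant and independent, then the image of $\sigma$ under $(h_1,h_2)$ has no atoms. In particular, two non-constant linear forms of a Dirichlet vector are never independent. The same holds for two non-constant means under the posterior law of $\eta$, given at least one observation.*

*Proof.* Let $a_j:=\max_v\sigma(h_j=v)<\beta$. Suppose that the image measure has an atom of mass $a>0$, and translate the kernels so that this atom is at the origin. By independence and (2.3), for $r\ge1$,
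$$|\mathbb E[\phi_1(r\gamma)\phi_2(r\gamma)]|=\exp\Big(-\frac12\int\log(1+r^2(h_1+h_2)^2)\,d\sigma\Big)\ge c'r^{-(\beta-a)},$$
with $c'>0$ independent of $r$. By Lemma 3.4, the left-hand side is $O(r^{-p})$ whenever $0\le p<\min\{\beta,2\beta-a_1-a_2\}$. Since $a>0$, it follows that
$$a\le a_1+a_2-\beta. \tag{5.2}$$

In particular, $a_1+a_2>\beta$. Translate the kernels again, so that $\sigma(h_j=0)=a_j$. The origin is now an atom of mass $a_1+a_2-\beta+\sigma(h_1h_2\ne0)$. Applying (5.2) to this atom gives $h_1h_2=0$ almost everywhere. By (2.3), $\gamma X_1$ and $\gamma X_2$ are then independent.

However, let $F_j$ be the distribution function of $|X_j|$. Since $\gamma,X_1,X_2$ are independent, the covariance of the indicators $\mathbf 1\{\gamma|X_j|\le1\}$ equals $\operatorname{Cov}(F_1(1/\gamma),F_2(1/\gamma))$. This is strictly positive, because both $F_j$ increase from $0$ to $1$ on $(0,\infty)$ and $\gamma$ has full support there. We have reached a contradiction.

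The last two claims follow because a Dirichlet vector corresponds to a finitely supported parameter, and the posterior parameter has an atom at each observation. □

## 6. Appendix

### 6.1. Proof of Lemma 3.3

We omit the index $n$. Normalize $h$ as in Definition 3.2 and put $q:=Q(1)\in(0,1/n]$. Then $Q(1/n)-Q(n)\le2q/n$. The integrand defining this difference is non-negative, and is at least $v^2((1+L^2)^{-1}-n^{-2})$ on $[-L,L]$. Hence, for every fixed $L\ge1$,
$$\int_{|v|\le L}v^2\,\alpha(dv)=o(q),\qquad\text{and so}\qquad\alpha(|v|>L)/q\to1.$$

Let $A:=\{|h|\le1\}$, and subtract from $h$ the constant $\beta^{-1}\int_Ah\,d\sigma$, whose square is $o(q)$. The new kernel satisfies $\int_Ah\,d\sigma=o(q)$ and $\int_Ah^2\,d\sigma=o(q)$. Under $\sigma/\beta$, the set $A^c$ has probability asymptotic to $q$, and conditionally on it $|h|\to\infty$ in probability. By Taylor's formula on $A$ and the Riemann-Lebesgue lemma on $A^c$, we get, for large $n$ and all $s>0$,
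$$|\widehat\alpha(s)-1|\le3q(1+s^2),\qquad q^{-1}\,\mathbb E[\widehat\alpha(sT)-1]\to-1. \tag{6.1}$$

Define
$$\mathcal Au(s):=\mathbb E[u(s(1-T))]=\beta s^{-\beta}\int_0^sr^{\beta-1}u(r)\,dr,$$
so that $s(\mathcal Au)'=\beta(u-\mathcal Au)$. By (2.2),
$$D(s):=\phi(s)-\mathcal A\phi(s)=\mathbb E[(\widehat\alpha(sT)-1)\,\phi(s(1-T))].$$
Consequently,
$$\phi(s)=\mathcal A\phi(1)+D(s)+\beta\int_1^sD(r)\,\frac{dr}r. \tag{6.2}$$

Let $N:=\sup_{0<s\le1}s^{\beta/4}|\phi(s)|\in(0,1]$ and $\rho(s):=s^{-\beta/4}+s^2$. For $s\le1$ we have $\mathcal A|\phi|(s)\le\frac43Ns^{-\beta/4}$. Also, (2.2) gives $|\phi|\le\mathcal A|\phi|$, so $\mathcal A|\phi|$ is non-increasing. Thus (6.1) and (6.2) yield
$$|D(s)|+|\phi(s)-\mathcal A\phi(1)|\le CqN\rho(s),\qquad s>0.$$
In particular $N\le|\mathcal A\phi(1)|+CqN$, and so $N\le2|\mathcal A\phi(1)|$ for large $n$.

The function $u:=\phi/\mathcal A\phi(1)$ therefore satisfies $|u-1|\le Cq\rho$. By (6.1), $D(s)/(q\,\mathcal A\phi(1))\to-1$ pointwise, and this quotient is dominated by $C\rho$. By (6.2), $(u(s)-1)/q\to-1-\beta\log s$, with the same domination. Since $\rho(\gamma)\in L^3$, the convergence holds in $L^3$ at $s=\gamma$. The claim follows from $\phi(\gamma)/\mathbb E[\phi(\gamma)]=u(\gamma)/\mathbb E[u(\gamma)]$. □

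### 6.2. Proof of Lemma 3.4

Here the constants may depend on $\alpha$ and $\varepsilon$. Given $\varepsilon>0$, choose $\tau\in(0,1]$ such that $\beta\alpha([x-\tau,x+\tau])\le a+\varepsilon$ for all $x$. For $z=x+iy$ with $0<y\le1$,
$$\log|z-v|\ge\mathbf 1\{|x-v|\le\tau\}\log y+\log\tau+\log_+|x-v|.$$
Some bounded interval has $\alpha$-mass at least $1/2$. Integrating in $v$ therefore gives $|\Phi(z)|\le Cy^{-a-\varepsilon}\langle x\rangle^{-\beta/2}$.

Uniformly in $v$, we have $\int\langle x\rangle^{-\beta/2}|z-v|^{-1}dx\le C\log(2/y)$, by Hölder's inequality on $\{|x-v|>1\}$ and direct integration elsewhere. Since $\mathbb E[(z-X)^{-\beta-1}]=\Phi(z)G(z)$, Fourier inversion in (2.4) gives
$$s^\beta e^{-sy}|\phi(s)|\le C\int|\Phi(z)G(z)|\,dx\le Cy^{-a-\varepsilon}\log(2/y).$$
Taking $y=1/s$ for $s\ge1$ proves the first claim.

In particular $\phi$ vanishes at infinity, so $\mu$ has no atoms and $X\ne Y$ almost surely in (2.2). Conditionally on $(X,Y)$, the right-hand side of (2.2) then has a density. □

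### 6.3. Proof of Lemma 3.5

We use the size-biasing property of infinitely divisible laws, see Steutel and van Harn (2004). Let $\Pi(ds,dx)$ be the Lévy measure of $(\gamma,\gamma\mathbf X)$. The first coordinate has no Gaussian part and no drift, and its Lévy density is $\beta e^{-s}/s$. So $s\,\Pi(ds,dx)/\beta$ is the law of a pair $(E,\mathbf V)$, where $E$ is standard exponential.

Differentiating the Lévy-Khintchine formula in the first variable gives
$$(\gamma',\gamma'\mathbf X)\stackrel{\mathcal L}{=}(\gamma+E,\ \gamma\mathbf X+\mathbf V), \tag{6.3}$$
where $\gamma'\sim\mathrm{Gamma}(\beta+1,1)$ and $\gamma,\gamma',\mathbf X,(E,\mathbf V)$ are independent. Hence, for $\lambda\ge0$,
$$\mathbb E[e^{-\lambda E+i\xi\cdot\mathbf V}]=\frac{\mathbb E[(1+\lambda-i\xi\cdot\mathbf X)^{-\beta-1}]}{\mathbb E[(1+\lambda-i\xi\cdot\mathbf X)^{-\beta}]}.$$
The denominator does not vanish, because $\gamma\mathbf X$ is infinitely divisible.

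The right-hand side is homogeneous of degree $-1$ in $(1+\lambda,\xi)$. So tilting the law of $(E,\mathbf V)$ by $(1+\lambda)e^{-\lambda E}$ has the same effect as dividing the pair by $1+\lambda$. These tilts thus leave the law of $\mathbf Y:=\mathbf V/E$ unchanged. By the uniqueness of Laplace transforms, $\mathbf Y$ is independent of $E$.

Dividing the second component of (6.3) by the first, we obtain $\mathbf X\stackrel{\mathcal L}{=}(1-T)\mathbf X+T\mathbf Y$, where $T:=E/(\gamma+E)\sim\mathrm{Beta}(1,\beta)$ and $T,\mathbf X,\mathbf Y$ are independent. In particular, $\mathbf Y$ is integrable. Iterating gives $\mathbf X\stackrel{\mathcal L}{=}\sum_ip_i\mathbf Y_i$, which is a vector of means by (2.1). □

### 6.4. Proof of Theorem 5.2

The function $|s|^le^{-|s|}$ is the Fourier transform of
$$k_l(x):=\frac{l!}\pi\operatorname{Re}(1+ix)^{-l-1}.$$
Here $k_0$ is the standard Cauchy density, and $|k_l|\le l!\,k_0$. So $k_0+t_jk_2$ is a probability density with the required characteristic function, and it is within Hellinger distance $2t_j$ of $k_0$.

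Every Cauchy law satisfies $|\phi(2)|=|\phi(1)|^2$, whereas here $|\phi(2)|-|\phi(1)|^2\ge e^{-2}t_j$. Characteristic functions differ by at most $2d_H$, so $6\,d_H(X_j,\mathcal C)\ge e^{-2}t_j$. This proves the bounds on the distance.

Let $\mathbf X=(X_1,\dots,X_d)$ have independent coordinates with these laws. For $\xi\in\mathbb R^d$, put $u_j:=|\xi_j|/(1+\|\xi\|_1)$. Then
$$\mathbb E[e^{i\gamma\,\xi\cdot\mathbf X}]=(1+\|\xi\|_1)^{-\beta}(1+F(u)),\qquad F(u):=\sum_{S\ne\emptyset}\frac{\Gamma(\beta+2|S|)}{\Gamma(\beta)}\prod_{j\in S}t_ju_j^2.$$

On power series $F=\sum_nF_nu^n$, indexed by multi-indices $n$, consider the norm
$$\|F\|:=\sum_n|F_n|\,2^{|n|}\,\frac{n!}{|n|!}.$$
It is submultiplicative, because multinomial coefficients are supermultiplicative. Series of finite norm converge absolutely when $u_j\ge0$ and $\sum u_j\le1$.

Since $\Gamma(\beta+l)/(\Gamma(\beta)\,l!)\le(1+\beta)^l$, our series satisfies $\|F\|\le\exp(8(1+\beta)^2\sum t_j)-1$. For small $c_\beta$, the series $L:=\log(1+F)$ is therefore well defined, with $\|L\|\le\beta$. Set
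$$a(v):=\prod_jk_0(v_j)+\sum_{n\ne0}\frac{L_n}{\beta\,(|n|-1)!}\prod_jk_{n_j}(v_j).$$
The series has integral zero, and its modulus is at most $\beta^{-1}\|L\|\prod_jk_0(v_j)$. So $a$ is a probability density, bounded by $2\prod_jk_0(v_j)$.

Let $\widehat a$ be its characteristic function. Frullani's formula and termwise integration give
$$-\beta\int\log(1-i\xi\cdot v)\,a(v)\,dv=\beta\int_0^\infty(\widehat a(s\xi)-1)\frac{e^{-s}}s\,ds=-\beta\log(1+\|\xi\|_1)+L(u).$$
Let $\mathbf X'$ be the vector of the means of the coordinates, for the parameter $\beta a(v)\,dv$. By (2.3),
$$\mathbb E[(1-i\xi\cdot\mathbf X')^{-\beta}]=\mathbb E[(1-i\xi\cdot\mathbf X)^{-\beta}]\qquad\text{for all }\xi.$$
By (2.4) and the Cramér-Wold theorem, $\mathbf X'\stackrel{\mathcal L}{=}\mathbf X$. □
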